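# The Cost of the Proximal Surrogate Index: Minimax Rates with Categorical Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal surrogate index of Hung and Chen (2026) identifies a long-term treatment effect from an experiment that lacks the outcome and a confounded observational sample that lacks the treatment. We determine how accurately this effect can be estimated. The experiment has $N_E$ units. The observational sample is at least as large, with $m\ge\log(e+2N_E)$ units on average for each of $d$ roughly equally likely surrogate values. We assume a bounded outcome and overlap in the confounder and surrogate.

Suppose that the confounder and both proxies are binary, and that the proxies' error rates are at most $1/4$ with product at most $\eta$. Up to universal constants, the minimax mean squared error is
$$
\frac1{N_E}+\frac{\eta}{mL^3}+\frac1{(mL)^2},\qquad L=\log\Big\{e+N_E\Big(\frac\eta m+\frac1{m^2}\Big)\Big\}.
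$$
For fixed $\eta>0$, root-$N_E$ accuracy therefore requires order $N_E$ observational units *per surrogate value*. Without confounding, order $\log N_E$ suffices. We also find the exact rate for categorical proxies with bounded bridge functions. For continuous surrogates, we show that no finite Hölder smoothness of the joint densities gives the parametric rate.

## 1 Introduction

**Motivation.** A surrogate index is learned once from observational records and then used to predict the long-term results of an experiment. The method needs surrogates rich enough to carry the whole treatment effect. It is therefore important to know how many records a rich surrogate requires.

**Challenges.** Without confounding, the index is a conditional mean. Its errors at different surrogate values cancel when it is averaged over the experiment. With a hidden confounder and binary proxies, the index contains a ratio of covariances at each surrogate value. The denominator is small whenever the surrogate nearly reveals the confounder, even if the proxies are accurate. The resulting errors need not cancel.

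**Existing Approaches.** Hung and Chen (2026) extend the index of Athey et al. (2025) to hidden confounding. They use one proxy recorded in both samples and another recorded only in the observational sample. At a fixed law, their multiply robust estimator is asymptotically normal under rate conditions on its nuisance estimates. They leave open how large the samples must be for such accuracy to be possible.

**Research Question.** We ask for the smallest worst-case error of any estimator, as a function of the two sample sizes, the number of surrogate values and the accuracy of the proxies.

**Our Contributions.** We assume a bounded outcome and latent overlap. Our first two results also assume a balanced discrete surrogate, an observational sample at least as large as the experiment, and at least logarithmically many records per surrogate value.

First, we prove lower bounds for two models. One has a binary confounder and accurate binary proxies. The other has an arbitrary confounder, categorical proxies and bounded bridge functions. The hard examples satisfy the identification and surjectivity conditions of Hung and Chen, and their variance bounds are uniformly bounded. Each is a single experiment split at random, as in their empirical study.

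Second, we attain both bounds, including all logarithms, with an index fitted on the observational sample alone. This gives the following requirements for mean squared error of order $1/N_E$.

| Model | Observational units per surrogate value |
|---|---|
| No confounding | order $\log N_E$ suffices |
| Binary confounder, one error-free proxy | order $\sqrt{N_E}$ is necessary and sufficient |
| Binary confounder, error product at most $\eta$ | order $\eta N_E+\sqrt{N_E}$ is necessary and sufficient |
| Bounded bridges, fixed number of proxy levels | order $N_E$ is necessary and sufficient |

Third, in the binary model with a $p$-dimensional continuous surrogate and $\beta$-Hölder joint densities, the minimax error from two samples of size $N$ is $N^{-\beta/(2\beta+p)}$ up to logarithms. This is slower than $N^{-1/2}$ for every $\beta$.

**Related Literature.** Adjustment by two proxies goes back to Kuroki and Pearl (2014) and Miao et al. (2018). Kallus et al. (2021) bound the estimation error by the complexity of the bridge classes. For classes of dimension $d$, bounds of that kind give squared error of order $d/N$. Bennett et al. (2023) obtain root-$N$ inference under source conditions. We show that $d/N$ can be improved by exactly $\log d$ under bounded bridges, and by exactly $\log^3d$ in the binary model with fixed $\eta>0$.

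The closest negative result is that of Graham and Rotnitzky (2026). They show that, even with bounded bridges, such functionals can fail to be pathwise differentiable where the bridges are not unique. The failure they exhibit occurs on the $N^{-1/2}$ scale. We show that it accumulates over surrogate values and changes the rate for every estimator.

For an *observed* confounder with $d$ values, Zeng et al. (2024) prove the lower bound $1/N+d^2/(N\log N)^2$, and Tan and Syrgkanis (2026) report a matching estimator. That rate is parametric up to $d\asymp\sqrt N\log N$. With two noisy proxies and equal sample sizes, ours is parametric only for bounded $d$.

Our tools have a long history. Moment matching and unbiased polynomial estimation come from Lepski et al. (1999), Cai and Low (2011), Jiao et al. (2018) and Wu and Yang (2019). Chebyshev polynomials are also classical regularizers (Engl et al., 1996). Our variance bound combines the decomposition of Hoeffding (1948) with the complex Gaussian isometry of Bargmann (1961).

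**Organization of the Paper.** Section 2 defines the models, and Section 3 explains the difficulty. Sections 4 and 5 state the lower and upper bounds. Section 6 treats continuous surrogates, and Section 7 concludes. The proofs are in Appendix A.

## 2 Setup and Notation

Let $A\in\{0,1\}$ be the treatment, $S$ the surrogate, $Y$ the long-term outcome and $U$ the hidden confounder. The proxies are $W$ and $Z$. We omit baseline covariates. Write $\tilde A=2A-1$, $P_O$ for the observational law, and $P_a$ for the law in experimental arm $a$. The target is the experimental average effect $\tau=\mathbb E[Y(1)-Y(0)]$.

Until Section 6, $S$ takes $d\ge2$ values.

**Assumption 1 (Sampling).** We observe $N_E$ independent experimental copies of $(A,S,W)$, with $P(A=1)=1/2$. Independently, we observe $N_O$ independent observational copies of $(Y,S,W,Z)$. With $m=N_O/d$, the sizes satisfy $N_E\le N_O$ and $m\ge\log(e+2N_E)$.

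**Assumption 2 (Proximal Surrogate Model).**

1. The treatment affects $Y$ only through $S$.
2. In both samples, $A$ is unconfounded given $U$, and $S$ is unconfounded given $(A,U)$. In the experiment, $A$ is jointly independent of $U$, $W$ and the potential outcomes.
3. In both samples, $Z\perp Y\mid(S,U)$ and $W\perp(A,S,Z)\mid U$.
4. The laws of $Y$ given $(S,U)$ and of $W$ given $U$ are the same in both samples.

These are the structural assumptions of Hung and Chen.

**Assumption 3 (Boundedness, Overlap and Balance).** We have $|Y|\le1$. For each $a$, the law of $(U,S)$ under $P_a$ is at most twice its law under $P_O$. For each $s$, $1/(2d)\le P_O(S=s)\le2/d$.

Put $\mu(u,s)=\mathbb E_O[Y\mid U=u,S=s]$. We study two classes of laws satisfying Assumptions 2 and 3.

**Definition 1 (Accurate Proxies).** For $0\le\eta\le1/16$, the class $\mathcal A(\eta)$ has $U,W,Z\in\{0,1\}$, $0<P_O(U=1\mid S)<1$, and
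$$
P(W\ne U\mid U)\le\eta_W,\qquad P_O(Z\ne U\mid U,S)\le\eta_Z
$$
for some $\eta_W,\eta_Z\le1/4$ with $\eta_W\eta_Z\le\eta$.

The error rates are unknown, and those of $Z$ may vary with $S$.

**Definition 2 (Bounded Bridges).** For $k\ge2$ and $B\ge3$, the class $\mathcal B(k,B)$ allows any $U$ and proxies with at most $k$ values. It requires functions $h,q_0,q_1$, bounded by $B$ in absolute value, such that
$$
\mathbb E_O[h(W,S)\mid U,S]=\mu(U,S),\qquad
\mathbb E_O[q_a(Z,S)\mid W,S]=\frac{P_a(W,S)}{P_O(W,S)}. \tag{1}
$$

These are the outcome and surrogate bridges of Hung and Chen.

The minimax risk of a class $\mathcal P$ is $\mathcal R(\mathcal P)=\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E(\hat\tau-\tau)^2$. Our rates are
$$
r_{\mathcal A}^2=\frac1{N_E}+\frac{\eta}{mL_{\mathcal A}^3}+\frac1{(mL_{\mathcal A})^2},\qquad
L_{\mathcal A}=\log\Big\{e+N_E\Big(\frac\eta m+\frac1{m^2}\Big)\Big\},
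$$
$$
r_{\mathcal B}^2=\frac1{N_E}+\frac1{mL_{\mathcal B}},\qquad
L_{\mathcal B}=\log\Big(e+\frac{N_E}m\Big).
$$
We write $r$ and $L$ when the class is clear. Assumption 1 gives $1\le L\le m$. Constants in $\lesssim$ and $\asymp$ are universal for $\mathcal A$ and depend only on $(k,B)$ for $\mathcal B$.

## 3 The Proximal Surrogate Index and Its Limitations

### 3.1 Identification via the Proximal Surrogate Index

Assumption 2 gives $\mathbb E[Y(a)]=\int\mu\,dP_a$. It also gives $W$ the same law given $(U,S)$ under $P_a$ and $P_O$. Hence any $h$ satisfying (1) yields the identification formula of Hung and Chen:
$$
\tau=\sum_{s,w}\Delta_s(w)h(w,s),\qquad \Delta_s(w)=P_1(w,s)-P_0(w,s). \tag{2}
$$

In the binary model, $h$ is explicit. Given $S=s$ under $P_O$, let $\bar w,\bar z,\bar y$ be the means of $W,Z,Y$, and let $v_W,v_Z$ be the proxy variances. Define
$$
\lambda=\operatorname{Cov}_O(W,Z\mid s),\quad b=\operatorname{Cov}_O(Y,Z\mid s),\quad
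\Delta^0=\sum_w\Delta_s(w),\quad \Delta^1=\sum_w\Delta_s(w)(w-\bar w).
$$
We add the subscript $s$ when needed.

**Proposition 1 (The Binary Model).** In $\mathcal A(\eta)$, both proxies are complete for $U$ at every $s$, and $0<\lambda\le1/4$. Both bridge operators are invertible, and
$$
h(w,s)=\bar y+\gamma(w-\bar w),\qquad\gamma=b/\lambda,\qquad|\gamma|\le4.
$$
Moreover, $\mathcal A(\eta)\subset\mathcal B(2,3)$, and
$$
|\Delta^0|\le\frac4d,\qquad|\Delta^1|\le\frac{16\lambda}d,\qquad v_Wv_Z\le\eta+6\lambda. \tag{3}
$$

*Proof.* See Appendix A.1.

### 3.2 Limitations and Motivation

The influence function of Hung and Chen is built from $Y$, $h$ and the $q_a$. All are bounded in our classes, so their variance formula is $O(1/N_E)$ uniformly in $d$. That formula misses the following difficulty. By (2),
$$
\tau=\sum_s\Delta_s^0\bar y_s+\sum_s\frac{\Delta_s^1b_s}{\lambda_s}.
$$
The first sum is the ordinary surrogate index estimand. Each term of the second is homogeneous of degree one and is not differentiable at the origin.

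If one latent type is rare at $s$, then $\Delta_s^1$, $b_s$ and $\lambda_s$ are all small. The sampling error in $\lambda_s$ can still be of order $\sqrt{\eta/m}$, because both proxies sometimes misclassify the same unit. The next section shows that the resulting bias cannot be averaged away.

## 4 Lower Bounds via Split Experiments

Call a law a *split experiment* if both samples come from one randomized population, with $(Y,Z)$ masked in the first and $A$ masked in the second. Transportability and overlap then hold automatically.

**Theorem 1 (Lower Bound with Accurate Proxies).** Under Assumption 1, there is a universal $c>0$ such that every estimator satisfies
$$
\sup_{\mathcal A(\eta)}P\big(|\hat\tau-\tau|\ge c\,r_{\mathcal A}\big)\ge2/5.
$$
Every interval with coverage at least $0.95$ throughout $\mathcal A(\eta)$ has worst-case expected length at least $c\,r_{\mathcal A}$.

Both statements hold already for split experiments in which:

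- $S$ is uniform;
- $W$ and $Z$ are independent misclassifications of $U$, with known error rates $1/4$ and $4\eta$;
- neither proxy affects any other variable.

*Proof.* See Appendix A.3.

**Theorem 2 (Lower Bound with Bounded Bridges).** Under Assumption 1, the two lower bounds of Theorem 1 hold over $\mathcal B(k,B)$ with $r_{\mathcal B}$ in place of $r_{\mathcal A}$. They hold already for split experiments with binary $U,W,Z$, complete proxies and invertible bridge operators.

*Proof.* See Appendix A.4.

**Remark 1 (Connection to Hung and Chen).** These bounds concern uniform accuracy and do not contradict asymptotic normality at a fixed law. Hung and Chen also show that their formulas reduce to those of Athey et al. when $U$ is absent. The risk does not reduce in the same way. Fix $d$ and $\eta>0$, and let $N_E=N_O=N\to\infty$. The laws that give the bound $d/(N\log^3d)$ have $P(U=1\mid S)=O(N^{-1/2})$. The loss thus occurs arbitrarily close to a law without confounding.

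## 5 Estimation and Inference

### 5.1 A Polynomial Index

We replace division by a polynomial and estimate that polynomial without bias. Let $T_D$ be the Chebyshev polynomial of degree $D$, and define the polynomials
$$
R_D(x)=\frac{1-T_D(1-2x)}{2D^2x},\qquad Q_D(x)=\frac{1-R_D(x)}x.
$$

Suppose $\zeta_1,\dots,\zeta_n$ are independent copies of a vector with mean $\nu$. Any polynomial in $\nu$ of degree at most $n$ has an unbiased U-statistic. It replaces each monomial $\nu_{a_1}\cdots\nu_{a_j}$ by the average of $\zeta_{i_1,a_1}\cdots\zeta_{i_j,a_j}$ over distinct indices.

**Definition 3 (Polynomial Index).** Fix a sufficiently small constant $c_0>0$. Put $\ell=\max(1,c_0L)$ and $n=\lfloor m/4\rfloor$.

1. For $\mathcal A(\eta)$, let $D$ be the largest integer with $D^2\le\min\{\ell^{3/2}\sqrt{m/\eta},\,m\ell\}$, reading $m/0$ as infinity. Set
$$
\Phi(w)=\bar y+b\,Q_D(\lambda)(w-\bar w).
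$$
This is a polynomial in the mean of $(W,Z,Y,WZ,YZ)$ given $S=s$.

2. For $\mathcal B(k,B)$, let $D=\lfloor\sqrt{m\ell}\rfloor$. With $M_{zw}=P_O(z,w\mid s)$ and $\mathbf b_z=\mathbb E_O[Y1\{Z=z\}\mid s]$, set
$$
\Phi=Q_D(M^\top M/4)\,M^\top\mathbf b/4.
$$

Let $\hat h(w,s)$ be the U-statistic for $\Phi(w)$ from the first $n$ observational units with $S=s$. Set it to zero if there are fewer than $n$ such units, or if $m<1024$. The estimator is the experimental average
$$
\hat\tau=\frac2{N_E}\sum_{i=1}^{N_E}\tilde A_i\,\hat h(W_i,S_i).
$$

The index depends on the experiment only through $N_E$. It needs no estimate of a surrogate bridge.

### 5.2 Minimax Properties

**Theorem 3 (Minimax Risk).** Under Assumption 1,
$$
\mathcal R(\mathcal A(\eta))\asymp r_{\mathcal A}^2,\qquad
\mathcal R(\mathcal B(k,B))\asymp r_{\mathcal B}^2,
$$
and Definition 3 attains both rates. For a sufficiently large constant $C$, the interval $\hat\tau\pm Cr$ has coverage at least $0.95$ throughout the class, and its length has optimal order.

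*Proof.* See Appendix A.5.

**Corollary 1 (Sample Size Requirements).** Consider sequences of problems satisfying Assumption 1.

1. $\mathcal R(\mathcal A(\eta))=O(1/N_E)$ if and only if $m\gtrsim\eta N_E+\sqrt{N_E}$.
2. For fixed $(k,B)$, $\mathcal R(\mathcal B(k,B))=O(1/N_E)$ if and only if $m\gtrsim N_E$.
3. If $N_E=N_O=N$ and $\eta>0$ is fixed, the two risks have orders $d/(N\log^3d)$ and $d/(N\log d)$. The constants for the first depend on $\eta$.
4. If Assumptions 2 and 3 hold with $U$ constant, the index $\Phi=\bar y$ has risk $O(1/N_E+e^{-m/16})$.

*Proof.* See Appendix A.6.

**Remark 2 (The Roles of the Two Samples).** The rate depends on proxy accuracy through the product $\eta_W\eta_Z$. It can therefore be improved by measuring $Z$ more accurately, with no change to the experiment. A larger experiment also reduces the bias due to the observational sample, through $L$. It tolerates a more variable index, which can be made less biased.

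## 6 Application to Continuous Surrogates

The Job Corps analysis of Hung and Chen uses a split experiment, two binary baseline proxies and four numerical surrogates. It assumes a linear outcome bridge. We ask whether smoothness of the joint densities could replace such a restriction.

Let $\mathcal C(\beta,p)$ be defined as $\mathcal A(1/16)$, with three changes. The outcome takes values $\pm1$. Balance is replaced by the condition that $S$ is uniform on $[0,1]^p$ under $P_O$. The functions $s\mapsto P_O(u,w,z,y\mid s)$ and the densities $s\mapsto P_a(u,s)$ have $\beta$-Hölder norm at most $2$.

**Theorem 4 (Smooth Densities).** Suppose both samples have size $N\ge2$ and $P(A=1)=1/2$. For every $\beta>0$ and $p\ge1$, with constants depending on $(\beta,p)$,
$$
\frac{N^{-\beta/(2\beta+p)}}{\log^2N}\lesssim\mathcal R(\mathcal C(\beta,p))^{1/2}\lesssim N^{-\beta/(2\beta+p)}.
$$
The lower bound holds for split experiments with baseline proxies whose error rates are known.

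*Proof.* See Appendix A.7.

Without confounding, $\tau$ is the integral of a product of two $\beta$-smooth functions. The parametric rate is then available for $\beta>p/4$, as for quadratic functionals (Bickel and Ritov, 1988). With noisy proxies, $\tau$ is as hard to estimate as the densities themselves, up to logarithms. This does not assess the Job Corps estimates. It shows that uniform root-$N$ accuracy in that kind of design needs a further restriction.

## 7 Conclusion

Proxies restore identification of a long-term effect, but they can greatly increase the observational sample that is needed. We have determined that cost up to constants in two categorical models, and up to logarithms for smooth densities.

The upper bounds for discrete surrogates use balance, and the binary index uses a known bound $\eta$. We have not optimized the constants or determined their dependence on the number of proxy levels.

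## References

Athey, S., Chetty, R., Imbens, G. W., and Kang, H. (2025). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. *Review of Economic Studies*.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics*, 14.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Bickel, P. J., and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A*, 50.

Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Engl, H. W., Hanke, M., and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

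Graham, E., and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

Hung, T.-C., and Chen, Y.-C. (2026). The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712.

Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64.

Kallus, N., Mao, X., Uehara, M., and Zhang, Z. (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029.

Kuroki, M., and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

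Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105.

Tan, J., and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A Proofs

### A.1 Proof of Proposition 1

Fix $s$ and write $x=P_O(U=1\mid s)$ and $f=P_O(S=s)$. Let $\kappa_W,\kappa_Z\in[1/2,1]$ be the differences in the proxy means between $U=1$ and $U=0$. They are nonzero, so both proxies are complete. Conditional independence gives
$$
\lambda=\kappa_W\kappa_Z\,x(1-x),\qquad b=\{\mu(1,s)-\mu(0,s)\}\kappa_Z\,x(1-x).
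$$
Thus $0<\lambda\le1/4$ and $|\gamma|\le4$, and the stated $h$ satisfies (1). The determinant of the table $P_O(z,w\mid s)$ is $\lambda$, so both operators are invertible.

The slope of $h$ is at most $4$ in absolute value, and $W$ errs with probability at most $1/4$. Hence $|h(u,s)-\mu(u,s)|\le1$ and $|h|\le2$. Similarly, let $q_a$ be the affine function of $z$ whose mean given $(U,S)=(u,s)$ is $P_a(u,s)/P_O(u,s)\in[0,2]$. It satisfies (1), and $|q_a|\le3$.

Overlap gives $|\Delta^0|\le2f$. The contribution of arm $a$ to $\Delta^1$ is, up to sign,
$$
\kappa_W\{P_a(1,s)(1-x)-P_a(0,s)x\},
$$
where the first argument of $P_a$ is the value of $U$. Both terms in braces lie in $[0,2fx(1-x)]$. Hence $|\Delta^1|\le8f\lambda$.

Finally, $v_W\le\eta_W+x(1-x)\le\eta_W+4\lambda$, and likewise $v_Z\le\eta_Z+4\lambda$. Multiplying proves (3). ∎

### A.2 Two Lemmas for the Lower Bounds

Call a family *ambiguous at level $\theta$* if it carries two priors with the following properties. Under the first, $\tau\ge\theta/4$ with probability at least $19/20$. Under the second, $\tau\le-\theta/4$ with probability at least $19/20$. The two marginal laws of the data are within total variation distance $1/20$.

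Ambiguity gives both kinds of lower bound. The test based on the sign of $\hat\tau$ has total error at least $19/20$. Under one of the priors, therefore, $|\hat\tau-\tau|\ge\theta/4$ with probability at least $17/40>2/5$. Also, under the first prior, an interval with uniform coverage $0.95$ meets both $[\theta/4,\infty)$ and $(-\infty,-\theta/4]$ with probability at least $3/4$.

**Lemma 1.** For every integer $K\ge1$, there are random variables $V\in[1/(400K^2),1]$ and $t\in\{-1,1\}$ such that $P(t=-1)\le1/200$ and $\mathbb E[tV^i]=0$ for $1\le i\le K$.

*Proof.* Put $v=1/(400K^2)$ and $T(x)=T_K\{(1+v-2x)/(1-v)\}$. There are points $v=x_0<\dots<x_K=1$ with $T(x_j)=(-1)^j$. The Lagrange weights
$$
w_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}
$$
have sign $(-1)^j$. They satisfy $\sum_jw_jF(x_j)=F(0)$ for every polynomial $F$ of degree at most $K$. In particular,
$$
\sum_j|w_j|=T(0)=\cosh(2K\operatorname{artanh}\sqrt v)\le1.01.
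$$
Let $(V,t)=(x_j,(-1)^j)$ with probability $|w_j|/T(0)$. The required moments vanish, and $\mathbb Et=1/T(0)\ge0.99$. ∎

**Lemma 2.** Consider split experiments indexed by $(x_j,y_j,\xi_j)_{j\le J}$, where $y_j$ and $\xi_j$ are signs. The surrogate space consists of $J$ blocks of probability $\pi$ each, with $J\pi\ge1/2$, and a remainder on which the law is fixed. Suppose that:

1. In block $j$, the law $P_{x_j,y_j}$ of $(S,W,Z,Y)$ is affine in $(x_j,x_jy_j)$. Its chi-squared divergence from a fixed law $P_*$ on that block is at most $\chi$.
2. In block $j$, $\mathbb E[\tilde A\mid S,W]=\xi_j\psi(S,W)$ for a fixed function with $|\psi|\le\varepsilon$.
3. $\tau=\sum_jc_j\xi_jy_j$, where $3\pi\theta/4\le c_j\le3\pi\theta/2$.

Suppose that some random pair $(x,t)$, with $x$ an allowed parameter value and $t$ a sign, satisfies $P(t=-1)\le1/200$ and $\mathbb E[tx^i]=0$ for $1\le i\le K$. If
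$$
\chi\le\frac18,\qquad(N_E+N_O)\pi\chi\le\frac K{16},\qquad N_E\varepsilon^2e^{-K/2}\le\frac1{3200}, \tag{4}
$$
then the family is ambiguous at level $\theta$.

*Proof.* Draw independent copies $(x_j,t_j)$ and independent fair signs $\xi_j$. The two priors set $y_j=\xi_jt_j$ and $y_j=-\xi_jt_j$.

*Separation.* By Markov's inequality, with probability at least $19/20$ at most $J/9$ of the $t_j$ are negative. In that event $\sum_jc_jt_j\ge J\pi\theta/2\ge\theta/4$.

*Factorization.* Enlarge the data as follows. For every unit in either sample, draw $(S,W,Z,Y)$ from the population. For each experimental unit, then draw $A$ from its law given $(S,W)$ alone. Deleting the experimental $(Z,Y)$ recovers the true experiment, so this enlargement cannot decrease distances.

Condition on the block labels, whose law is free of parameters. The blocks are then independent. Take a block with $n$ units, of which $n_E$ are experimental. Let $F_\pm=\mathbb E\,P_{x,\pm t}^{\otimes n}$, and let $\Pi_\pm$ be the conditional law of the treatments when $\xi=\pm1$. The two block laws $\mathbb P_\pm$ satisfy
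$$
\mathbb P_+-\mathbb P_-=\tfrac12(F_+-F_-)(\Pi_+-\Pi_-),\qquad
\mathbb P_++\mathbb P_-=\tfrac12(F_++F_-)(\Pi_++\Pi_-).
$$
Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and recall that $H^2\le\int(f-g)^2/(f+g)\le2H^2$. Each treatment contributes at most $2\varepsilon^2$ to $H^2(\Pi_+,\Pi_-)$. The two factorizations therefore give
$$
H^2(\mathbb P_+,\mathbb P_-)\le2n_E\varepsilon^2\|F_+-F_-\|_1. \tag{5}
$$

*Moment matching.* Put $g_{x,y}=dP_{x,y}/dP_*-1$. Expand the product likelihood and use orthogonality under $P_*^{\otimes n}$ to obtain
$$
\|F_+-F_-\|_1^2\le\sum_{i=1}^n\binom ni\big\|\mathbb E[g_{x,t}^{\otimes i}-g_{x,-t}^{\otimes i}]\big\|_2^2.
$$
The expression inside the expectation is $t$ times a polynomial in $x$ of degree at most $i$, with no constant term. The terms with $i\le K$ therefore vanish. Each remaining squared norm is at most $4\chi^i$, so the sum is at most $4e^{-2K}(1+e^2\chi)^n$. Hence $\|F_+-F_-\|_1\le2e^{-K+4n\chi}$.

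Sum (5) over the blocks and average over the labels. Given that one experimental unit lies in a block, the number of other units there is $\operatorname{Bin}(N_E+N_O-1,\pi)$. Since $e^{4\chi}-1\le8\chi$, the total squared Hellinger distance is at most
$$
4N_E\varepsilon^2\exp\{-K+4\chi+8(N_E+N_O)\pi\chi\}\le8N_E\varepsilon^2e^{-K/2}\le1/400.
$$
Total variation is at most $H$, which completes the proof. ∎

### A.3 Proof of Theorem 1

**The Family.** Let $S$ be uniform. Group its values into $J=\lfloor d/2\rfloor$ pairs, written $(j,\sigma)$ with $\sigma=\pm1$. Thus $\pi=2/d$. Take $0<\varepsilon\le x_j\le\Lambda\le1/2$ and put $\bar w_j=1/4+x_j/2$.

Given $S=(j,\sigma)$, let $P(U=1\mid S)=x_j$. Given $(U,S)$, generate $W,Z,Y,A$ independently:

- $W$ and $Z$ misclassify $U$ with probabilities $1/4$ and $4\eta$.
- $Y$ is a sign with mean $\sigma y_jU$.
- $\tilde A$ has mean $3\varepsilon\sigma\xi_j\bar w_j/(2x_j)$ if $U=1$, and mean $-\varepsilon\sigma\xi_j\bar w_j/\{2(1-x_j)\}$ if $U=0$.

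All these means lie in $[-1,1]$. If $d$ is odd, use $x=\varepsilon$ and $y=\xi=0$ at the remaining value.

Averaging over $\sigma$ shows that $A$ is a fair coin independent of $U$. The law is therefore generated by a causal model that draws $A$ and $U$ independently, the proxies from $U$, then $S$ from $(A,U)$, and then $Y$ from $(S,U)$. The corresponding split experiment belongs to $\mathcal A(\eta)$.

Direct calculation gives
$$
\mathbb E[\tilde A\,1\{W=0\}\mid S]=0,\qquad
\mathbb E[\tilde A\,1\{W=1\}\mid S]=\varepsilon\sigma\xi_j\bar w_j.
$$
Consequently,
$$
\mathbb E[\tilde A\mid S,W]=\xi_j\,\varepsilon\sigma W,\qquad
\tau=2\mathbb E[\tilde AY]=\sum_j3\pi\varepsilon\bar w_j\,\xi_jy_j.
$$
Since $1/4\le\bar w_j\le1/2$, conditions 2 and 3 of Lemma 2 hold with $\theta=\varepsilon$.

**The Divergence.** Let $P^u$ be the law under which $\sigma$ and $Y$ are independent fair signs and, independently, $(W,Z)$ has its law given $U=u$. Then
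$$
P_{x,y}=(1-x)P^0+x(1+y\sigma Y)P^1.
$$
Set $P_*=(1-\Lambda)P^0+\Lambda P^1$. We have $|P_{x,y}-P_*|\le\Lambda(P^0+P^1)$ and $P^0\ge\eta P^1$. Thus $P_*\ge P^0/2$ and $P_*\ge(\eta+\Lambda)P^1/2$. The divergence is at most $4\Lambda^2+4\Lambda^2/(\eta+\Lambda)$, so condition 1 holds with
$$
\chi=\frac{8\Lambda^2}{\eta+\Lambda}. \tag{6}
$$

**The Parameters.** With $(V,t)$ from Lemma 1 and $c=10^{-4}$, choose
$$
K=\lceil20L\rceil,\qquad\Lambda=c\Big(\sqrt{\frac{\eta K}m}+\frac Km\Big),\qquad x=\Lambda V,\qquad\varepsilon=\frac\Lambda{400K^2}.
$$
Since $K\le21m$, we have $\Lambda\le1/2$. Considering which term of $\Lambda$ is larger gives $\chi\le16cK/m$. Also $(N_E+N_O)\pi\le4m$ and $N_E\varepsilon^2\le e^L$. These bounds imply (4). The family is ambiguous at level
$$
\varepsilon\asymp\frac{\sqrt{\eta/m}}{L^{3/2}}+\frac1{mL}.
$$

**The Parametric Term.** Now take $x_j=1/2$, $y_j=1$ and $\varepsilon=1/(30\sqrt{N_E})$. Compare $\xi_j\equiv1$ with $\xi_j\equiv-1$. In the observed data, only the law of $A$ given $(S,W)$ changes, so $H^2\le2N_E\varepsilon^2\le1/400$. This pair is ambiguous at level $\varepsilon$. Taking the larger of the two levels proves the theorem. ∎

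### A.4 Proof of Theorem 2

Use the same blocks, and code $U,W,Z,Y$ as signs. Let $U$ be fair and independent of $S$. Given $(U,S)$, let $A$, $Z$ and $(W,Y)$ be independent, with
$$
\mathbb E[W\mid U,S]=U/2,\qquad\mathbb E[Z\mid U,S]=x_jU,
$$
$$
\mathbb E[Y\mid U,W,S]=\sigma y_j(2U-W)/3,\qquad\mathbb E[\tilde A\mid U,S]=\varepsilon\sigma\xi_jU.
$$
Here $0<\varepsilon\le|x_j|\le\Lambda\le1/2$. Treat a remaining surrogate value as before.

Again $A$ is independent of $U$. Draw $(Z,S)$ from $(A,U)$, $W$ from $U$, and $Y$ from $(S,U,W)$. This causal model satisfies Assumption 2. The bridges are
$$
h=\sigma y_jW,\qquad q_a=1+(2a-1)\varepsilon\sigma\xi_jZ/x_j,
$$
and are bounded by $2$. Since $x_j\ne0$, the proxies are complete and the operators are invertible.

Given $S$, the only nonzero moments of products of distinct variables among $W,Z,Y$ are $\mathbb E[WZ]=x_j/2$ and $\mathbb E[YZ]=\sigma x_jy_j/2$. The block law therefore has density
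$$
1+x_jZ(W+y_j\sigma Y)/2
$$
relative to the uniform law. Moreover,
$$
\mathbb E[\tilde A\mid S,W]=\xi_j\varepsilon\sigma W/2,\qquad\tau=\pi\varepsilon\sum_j\xi_jy_j.
$$
Conditions 1–3 of Lemma 2 hold with $\chi=\Lambda^2$ and $\theta=\varepsilon$.

Take $K=\lceil20L\rceil$, $\Lambda=10^{-4}\sqrt{K/m}$ and $\varepsilon=\Lambda/(20K)$. Let $x=\pm\Lambda\sqrt V$, with an independent fair sign. For $1\le i\le K$, the moment $\mathbb E[tx^i]$ vanishes by symmetry if $i$ is odd, and by Lemma 1 if $i$ is even. Condition (4) holds as before.

This gives ambiguity at level $\varepsilon\asymp(mL)^{-1/2}$. The two-point argument in A.3 applies to this family too and supplies $N_E^{-1/2}$. ∎

### A.5 Proof of Theorem 3

Theorems 1 and 2 give the lower bounds. Coverage follows from the upper bounds and Markov's inequality.

If $m<1024$, then $r$ is bounded below and the zero estimator suffices. Otherwise take $c_0\le2^{-10}$. Then $D\le m/32$ and $n\ge m/8$, so $\Phi$ has degree at most $2D\le n/2$.

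**Part 1: A Variance Inequality.**

**Lemma 3.** Let $\hat F$ be the U-statistic for a real polynomial $F(\nu)$ of degree at most $n/2$. Suppose each observation has covariance $\Sigma$. Let $G=G_1+iG_2$, where $G_1,G_2$ are independent $N(0,\Sigma/n)$ vectors. For every real $c$,
$$
\mathbb E(\hat F-c)^2\le\mathbb E|F(\nu+G)-c|^2.
$$

*Proof.* Write $F(\nu+z)=\sum_jF_j[z,\dots,z]$, where $F_j$ is symmetric and $j$-linear. Expanding each observation around $\nu$ shows that $\hat F$ is the sum over $j$ of the averages of $F_j[\zeta_{i_1}-\nu,\dots,\zeta_{i_j}-\nu]$ over distinct indices. Terms with different index sets are orthogonal. Put $s_j^2=\mathbb E\,F_j[\zeta_1-\nu,\dots,\zeta_j-\nu]^2$. The left side equals
$$
\{F(\nu)-c\}^2+\sum_{j\ge1}\binom nj^{-1}s_j^2.
$$
We have $\mathbb EGG^\top=0$ and $\mathbb EGG^*=2\Sigma/n$. By Wick's formula, the right side is the same expression with $j!(2/n)^j$ in place of $\binom nj^{-1}$. This coefficient is at least as large when $j\le n/2$. ∎

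Below, a prime denotes evaluation at $\nu+G$ instead of $\nu$.

**Part 2: Reduction to One Surrogate Value.** Suppose that, for all $s$,
$$
\Big|\sum_w\Delta_s(w)\{\Phi(w)-h(w,s)\}\Big|\le\frac{b_*}d, \tag{7}
$$
$$
\mathbb E\sum_wP_O(w\mid s)|\Phi'(w)|^2\le\mathcal E, \tag{8}
$$
$$
\mathbb E\Big|\sum_w\Delta_s(w)\{\Phi'(w)-h(w,s)\}\Big|^2\le\frac{\mathcal E}{d^2m}. \tag{9}
$$
We claim that
$$
\mathbb E(\hat\tau-\tau)^2\lesssim b_*^2+\mathcal E/N_E+\mathcal Ee^{-m/16}. \tag{10}
$$

For the analysis, add independent fictitious units wherever fewer than $n$ are available. Call the resulting index $h^\circ$, and let $I_s$ indicate that none were needed at $s$. The vectors $h^\circ(\cdot,s)$ are independent of one another and of the indicators. A Chernoff bound gives $P(I_s=0)\le e^{-m/16}$.

Put $\theta_s=\sum_w\Delta_s(w)h^\circ(w,s)$. Given the observational sample, $\hat\tau$ has mean $\sum_sI_s\theta_s$. By overlap, Lemma 3 and (8), its expected conditional variance is at most $8\mathcal E/N_E$.

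By (2), (7), (9) and Lemma 3,
$$
\mathbb E\Big(\sum_s\theta_s-\tau\Big)^2\le b_*^2+\mathcal E/N_O.
$$
Finally, $|\Delta_s(w)|\le2P_O(w,s)$ implies $\sum_s\|\theta_s\|_2\le2\sqrt{\mathcal E}$. Hence $\sum_s(1-I_s)\theta_s$ has $L_2$ norm at most $2\sqrt{\mathcal E}e^{-m/32}$. This proves (10).

**Part 3: Polynomial Bounds.** With $x=\sin^2\varphi$,
$$
R_D(x)=\frac{\sin^2D\varphi}{D^2\sin^2\varphi}=\frac1{D^2}\sum_{j,j'=1}^D\cos\{2(j-j')\varphi\}.
$$
Using $|\sin j\varphi|\le|j||\sin\varphi|$, we obtain $1-R_D(x)\le xD^2/3$. Thus, on $[0,1]$,
$$
0\le R_D\le1,\qquad 0\le xR_D\le D^{-2},\qquad0\le Q_D\le D^2,\qquad0\le xQ_D\le1. \tag{11}
$$

We also use Bernstein's classical growth inequality. If a complex polynomial $F$ of degree at most $j$ satisfies $|F|\le1$ on $[u,v]$, then
$$
|F(z)|\le e^{j\alpha(z)},\qquad\text{where }\alpha(z)\ge0\text{ and }\cosh\alpha(z)=\frac{|z-u|+|z-v|}{v-u}. \tag{12}
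$$

**Part 4: Accurate Proxies.** Put $\rho=\sqrt{\eta/m}+1/m$. The choice of $D$ gives
$$
\rho D^2\le2\ell^{3/2},\qquad D^{-2}\lesssim\frac{\sqrt{\eta/m}}{\ell^{3/2}}+\frac1{m\ell}\lesssim m^{-1/2}. \tag{13}
$$
Since $\Phi(w)-h(w,s)=-\gamma R_D(\lambda)(w-\bar w)$, bounds (3) and (11) give (7) with $b_*=64/D^2$.

*The perturbations.* Let $G_W,G_Z,G_Y,G_\lambda,G_b$ be the linear forms of $G$ associated with
$$
W,\quad Z,\quad Y,\quad(W-\bar w)(Z-\bar z),\quad(Y-\bar y)(Z-\bar z).
$$
Then $\lambda'=\lambda+G_\lambda-G_WG_Z$ and $b'=b+G_b-G_YG_Z$.

The five displayed variables have variances at most $v_W$, $v_Z$, $1$, $\eta+7\lambda$ and $4v_Z$. For the fourth, use (3) and the identity for binary variables
$$
\mathbb E[(W-\bar w)^2(Z-\bar z)^2]=v_Wv_Z+(1-2\bar w)(1-2\bar z)\lambda.
$$
Normalize each nonzero form to have second absolute moment one. Let $g$ be one plus the largest normalized modulus. Then $P(g>1+u)\le5e^{-u^2}$, and
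$$
|G_W|\lesssim g\sqrt{v_W/m},\qquad|G_Y|\lesssim g/\sqrt m,\qquad|b'-b|\lesssim g^2\sqrt{v_Z/m},
$$
$$
|\lambda'-\lambda|\lesssim g\sqrt{\eta/m}+g\sqrt{\lambda/m}+g^2/m. \tag{14}
$$

*Growth of the polynomials.* Write $\delta=\lambda'-\lambda$. For $a>0$ we have $|a+\delta|\le a+\operatorname{Re}\delta+|\delta|^2/(2a)$. Together with the triangle inequality and $\lambda\le1/4$, this gives
$$
|\lambda'|+|1-\lambda'|-1\le\min\{2|\delta|,\,|\delta|^2/\lambda\}.
$$
For the interval $[0,1]$, therefore, $\alpha(\lambda')\le2\min\{|\delta|^{1/2},|\delta|/\sqrt\lambda\}$. Use the second bound if the middle term of (14) is largest, and the first otherwise. The choice of $D$ and Young's inequality give
$$
D\alpha(\lambda')\le C(\ell^{3/4}g^{1/2}+\ell^{1/2}g)\le C'\ell+g^2/4.
$$
Put $\Gamma=\exp(C'\ell+g^2/4)$. By (12), the four upper bounds in (11) hold in modulus at $\lambda'$ after multiplication by $\Gamma$.

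Also, (14) implies $|\delta|\le\lambda/2+C\rho g^2$, so $\lambda\le2|\lambda'|+2C\rho g^2$. Consequently,
$$
(\lambda+\rho)|Q_D(\lambda')|\lesssim(1+\rho D^2g^2)\Gamma\lesssim\ell^{3/2}g^2\Gamma. \tag{15}
$$

*The second moments.* Define $\tilde\gamma=b'Q_D(\lambda')$. By (3),
$$
\sqrt{v_W}\,|b'|\lesssim\lambda+g^2\sqrt{(\eta+6\lambda)/m}\lesssim g^2(\lambda+\rho).
$$
Thus (15) gives $\sqrt{v_W}\,|\tilde\gamma|\lesssim\ell^{3/2}g^4\Gamma$. It follows that
$$
\sum_wP_O(w\mid s)|\Phi'(w)|^2\le2|\bar y+G_Y|^2+2|\tilde\gamma|^2(v_W+|G_W|^2)\lesssim\ell^3g^{10}\Gamma^2.
$$

The sum inside (9) equals
$$
\Delta^0(G_Y-\tilde\gamma G_W)+\Delta^1(\tilde\gamma-\gamma),
\qquad\text{where}\quad
\tilde\gamma-\gamma=(b'-\gamma\lambda')Q_D(\lambda')-\gamma R_D(\lambda').
$$
Here $|b'-\gamma\lambda'|\lesssim g^2/\sqrt m$, and
$$
\lambda|R_D(\lambda')|\le(D^{-2}+|\delta|)\Gamma\lesssim g^2\Gamma/\sqrt m.
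$$
By (3) and (15), the sum has modulus at most $C\ell^{3/2}g^5\Gamma/(d\sqrt m)$. Since $\mathbb E[g^{10}e^{g^2/2}]$ is bounded, (8) and (9) hold with $\mathcal E\le Ce^{C\ell}$.

**Part 5: Bounded Bridges.** At a fixed $s$, put $h=h(\cdot,s)$ and $q=q_1(\cdot,s)-q_0(\cdot,s)$. Equations (1) imply
$$
Mh=\mathbf b,\qquad\Delta_s=P_O(S=s)\,M^\top q.
$$
Define
$$
\mathbf J=\frac12\begin{pmatrix}0&M^\top\\M&0\end{pmatrix},\qquad
\mathbf h=\begin{pmatrix}h\\0\end{pmatrix},\qquad
\mathbf c=\begin{pmatrix}0\\\mathbf b/2\end{pmatrix}.
$$
Then $\|\mathbf J\|\le1/2$ and $\mathbf J\mathbf h=\mathbf c$. Let $F(x)=xQ_D(x^2)$ and $R(x)=R_D(x^2)=1-xF(x)$. By (11), on $[-1,1]$,
$$
|R|\le1,\qquad|xR|\le1/D,\qquad|F|\le D,\qquad|xF|\le1. \tag{16}
$$
The index satisfies
$$
\begin{pmatrix}\Phi'-h\\0\end{pmatrix}=F(\mathbf J')(\mathbf c'-\mathbf J'\mathbf h)-R(\mathbf J')\mathbf h. \tag{17}
$$
Setting $G=0$ gives $\|M(\Phi-h)\|\le2\|h\|/D$. Thus (7) holds with $b_*\lesssim1/D$.

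Now put $g=1+\sqrt m\,\|G\|$ and $\delta=g/\sqrt m$. Since $\operatorname{tr}\Sigma\le2$, we have $\mathbb Ee^{g^2/C}\le C$. Write $\mathbf J'=\mathbf J+E_1+iE_2$, where $E_1,E_2$ are real symmetric matrices of norm at most $\delta$.

Let $P$ be a polynomial of degree at most $j$, bounded by one on $[-1,1]$. For real $|t|\le1/(4\delta)$, the matrix $\mathbf J+E_1+tE_2$ is symmetric and has norm at most $3/4+\delta$. The norm of $P$ at this matrix is at most one if $\delta\le1/4$. Otherwise (12) bounds it by $(3/2+2\delta)^j\le e^{4j\delta}$.

Apply (12) again, to $t\mapsto u^*P(\mathbf J+E_1+tE_2)v$ for unit vectors $u,v$, at the point $t=i$. There $\alpha=\operatorname{arsinh}(4\delta)\le4\delta$, so
$$
\|P(\mathbf J')\|\le e^{8j\delta}.
$$
The bounds (16) therefore hold at $\mathbf J'$ after multiplication by $\Gamma=e^{16\sqrt\ell\,g}$.

Apply these bounds to (17), and to (17) multiplied by $\mathbf J'$. We obtain
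$$
\|\Phi'-h\|\lesssim\sqrt\ell\,g\Gamma,\qquad\|M'(\Phi'-h)\|\lesssim g\Gamma/\sqrt m.
$$
Since $\|M'-M\|\le\delta$, also $\|M(\Phi'-h)\|\lesssim\sqrt\ell\,g^2\Gamma/\sqrt m$. Taking second moments gives (8) and (9) with $\mathcal E\le Ce^{C\ell}$.

**Part 6: Choice of $c_0$.** The constants in $\mathcal E\le Ce^{C\ell}$ do not depend on $c_0$. Choose $c_0$ so that $\mathcal E\lesssim e^{L/32}$. In either class, the definition of $L$ and the bound $L\le m$ give
$$
\frac{\mathcal E}{N_E}\lesssim\frac{e^L}{N_EL^3}\lesssim r^2,\qquad
\mathcal Ee^{-m/16}\lesssim m^{-4}\le r^2.
$$
Since $\ell\ge c_0L$, we also have $b_*\lesssim r$, by (13) for $\mathcal A$ and by $D\asymp\sqrt{m\ell}$ for $\mathcal B$. Equation (10) completes the proof. ∎

### A.6 Proof of Corollary 1

In either class, put $x=e^L-e$. Then
$$
1+x/\log^3(e+x)\le N_Er^2\le1+x.
$$
So $N_Er^2$ is bounded exactly when $x$ is bounded. This proves statements 1 and 2.

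For statement 3, both logarithms have order $\log d$. Also $(mL)^{-2}\le1/(mL^3)$, because $L\le m$.

For statement 4, take $h=\Phi=\bar y$. Conditions (7)–(9) hold with $b_*=0$ and bounded $\mathcal E$, so (10) applies. The case $m<1024$ is trivial. ∎

### A.7 Proof of Theorem 4

**Lower Bound.** Let $1/\delta$ be the smallest even integer that is at least $N^{1/(2\beta+p)}$. Divide $[0,1]^p$ into cubes of side $\delta$. Pair the cubes into blocks, using $\sigma=\pm1$ to distinguish the members of a pair. Thus $\pi=2\delta^p$.

Fix a smooth bump with values in $(0,1]$ on the open unit cube, vanishing to all orders at its boundary. Let $\phi(s)$ consist of its rescaled copies, and write $\bar\phi>0$ for its mean.

Use the family of A.3 with $\eta=1/16$, replacing $(x_j,\varepsilon)$ pointwise by $(x_j\phi(s),\varepsilon\phi(s))$. The pairing preserves the independence of $A$ and $U$. On each cube, every function required to be Hölder is a constant common to all cubes, plus multiples of $\phi$ and $\phi^2$ with coefficients $O(\Lambda)$. The laws therefore belong to $\mathcal C(\beta,p)$ if $\Lambda=c\delta^\beta$ with $c$ small.

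The calculations of A.3 hold pointwise in $s$. Conditions 1–3 of Lemma 2 follow, with $\psi=\varepsilon\sigma\phi W$, $\theta=\varepsilon\bar\phi$ and, by (6), $\chi=128\Lambda^2$.

Take $K=\lceil20\log(e+N)\rceil$, $x=\Lambda V$ and $\varepsilon=\Lambda/(400K^2)$. Since $N\delta^{2\beta+p}\le1$, condition (4) holds for small $c$. The family is ambiguous at a level of order $N^{-\beta/(2\beta+p)}/\log^2N$.

**Upper Bound.** The conditional mean $\nu(s)$ of $(W,Z,Y,WZ,YZ)$ is $\beta$-Hölder. Estimate its orthogonal projection onto piecewise polynomials of degree $\lfloor\beta\rfloor$ on the same cubes, using sample averages for the coefficients. Clip the result to $[-1,1]$. The squared bias is $O(\delta^{2\beta})$ and the integrated variance is $O(1/(N\delta^p))$. Hence
$$
\mathbb E\int\|\hat\nu-\nu\|^2\lesssim N^{-2\beta/(2\beta+p)}.
$$

Form $\hat b$ and $\hat\lambda$ from $\hat\nu$, and let $\hat\gamma$ minimize $|\hat b-t\hat\lambda|$ over $|t|\le4$. Comparison with $t=\gamma$ gives
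$$
\lambda|\hat\gamma-\gamma|\le2\{|\hat b-b|+4|\hat\lambda-\lambda|\}\lesssim\|\hat\nu-\nu\|.
$$
Use the bounded index $\hat h=\hat{\bar y}+\hat\gamma(w-\hat{\bar w})$ in the experimental average of Definition 3.

The proof of (3) gives the density bounds $|\Delta^0(s)|\le2$ and $|\Delta^1(s)|\le8\lambda(s)$. Given the observational sample, the bias is therefore $O(\int\|\hat\nu-\nu\|)$ and the variance is $O(1/N)$. Taking expectations proves the upper bound. ∎
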